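# Nonlinear Gaussian encryptions with an arbitrarily steep noise threshold and polynomial-time reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Fyodorov's model a signal on the unit sphere of $\mathbb R^N$ is encrypted by a Gaussian random polynomial map with $M\sim\mu N$ components and then corrupted by Gaussian noise of variance $\sigma^2$. We ask whether the nonlinearity can be chosen so that a slightly better channel separates efficient, almost perfect reconstruction from none at all. For a uniformly distributed signal and a key known to all receivers, the answer is yes for every $\mu\ge1$. The covariance is the Taylor polynomial of degree $D$ of $1-[(1-u)e^u]^{1/\mu}$. As $N\to\infty$ at fixed $D$, we find the best possible overlap with the signal at every noise level, and attain it to any accuracy in time linear in the size of the key. The overlap vanishes for $\sigma\ge\sigma_D$, leaves zero with exponent $1/(2D-2)$, and tends to one as $D\to\infty$ at any fixed ratio $\sigma^2/\sigma_D^2=1-\epsilon$. For $\mu>1$, large $D$ and small $\epsilon$, the error exceeds Shannon's limit by a factor of order $\ln(1/\epsilon)$. Among polynomial encryptions that present no free-energy barrier to the recipient, we prove that this logarithm is unavoidable, that $\mu\geq1$ is necessary, and that the above series is the only possible limit as $\epsilon\to0$.

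## 1 Introduction

We work with the encryption model of Fyodorov [1], with the signal strength scaled out. The signal $s$ is uniformly distributed on the unit sphere of $\mathbb R^N$. The key is a collection of tensors $J^{(k,l)}$ with independent standard Gaussian entries, and it defines the functions

$$V_k(x)=\sum_{l=1}^D\sqrt{c_l}\,\big(J^{(k,l)},x^{\otimes l}\big),\qquad \mathbb E\,V_k(x)V_j(x')=\delta_{kj}\Phi(x\cdot x'),\qquad \Phi(u)=\sum_{l=1}^Dc_lu^l. \tag{1}$$

Here $k=1,\dots,M$, the coefficients $c_l\geq0$ are not all zero, and $M/N\to\mu$, the redundancy. A receiver knows the key, $\Phi$ and his own noise level $\sigma>0$, and observes

$$z_k=V_k(s)+b_k,$$

with independent $b_k\sim\mathcal N(0,\sigma^2)$. We write $A=\sigma^2+\Phi(1)$ for the variance of $z_k$. The best quality available to him is

$$P_N(\sigma)=\sup_{\hat x}\ \mathbb E\,(\hat x\cdot s)^2 ,$$

where $\hat x$ runs over all unit vectors computed from $z$ and the key, at any cost. The square allows for the sign ambiguity of even maps.

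The replica analysis in [1] predicts that, for a purely quadratic map, the least-squares estimator loses all overlap with $s$ at a finite noise level. It is suggested there that such a threshold could protect the signal from an eavesdropper with a noisier channel, even if she has the key. However, the overlap vanishes continuously. A recipient whose channel is only a little better than hers therefore learns very little.

Pure powers of higher degree behave differently. For binary signals, Bereyhi, Loureiro, Krzakala, Müller and Schulz-Baldes [2] predicted by the replica method that they give an all-or-nothing transition. Their decoder sums over all signals, and they leave message passing for future work. In our setting pure powers of degree three or more create a free-energy barrier at zero overlap for every $\sigma$, so message passing cannot get started.

This leads to the question of the present paper. *Can the nonlinearity be chosen so that an arbitrarily small advantage in noise lets the recipient reconstruct almost perfectly in polynomial time, while the eavesdropper obtains zero overlap by any method? If so, by which encryptions, and at what price?*

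### 1.1 Main results

All results are expressed through the potential

$$\psi_\sigma(m)=m+\ln(1-m)-\mu\ln\Big(1-\frac{\Phi(m)}{A}\Big),\qquad 0\le m<1. \tag{2}$$

The first one applies to a general covariance.

**Proposition 1.** *Let $\mu,\sigma>0$ and let $\Phi$ be as in (1).*

*(a) If $m_+$ is the largest maximizer of $\psi_\sigma$, then $\limsup_N P_N(\sigma)\le m_+$. If $P_N(\sigma)\to0$, then $\psi_\sigma\le0$ on $[0,1)$.*

*(b) Suppose that $c_1=0$ and $2\mu c_2>A$, and let $m_0$ be the smallest positive zero of $\psi_\sigma'$. For every $m<m_0$ there is a decoder, using $O(N^{D+1})$ arithmetic operations, for which $(\hat x\cdot s)^2\ge m$ with probability tending to one. If $\Phi$ is not even, it also recovers the sign of $s$.*

We now choose $\Phi$ to make the potential as flat as possible. Put $\theta=1/\mu$ and

$$G(u)=\big[(1-u)e^u\big]^{\theta},\qquad \Phi_\infty(u)=1-G(u)=\sum_{l\ge2}a_lu^l . \tag{3}$$

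For $\mu\ge1$ the $a_l$ are positive and sum to one (Section 4.1). For $D\geq 2$ define the *matched encryption* of degree $D$ and two constants by

$$\Phi_D(u)=\sum_{l=2}^Da_lu^l,\qquad \sigma_D^2=\sum_{l>D}a_l,\qquad \kappa_D=\frac{a_D}{\sigma_D^2}.$$

**Proposition 2.** *Let $\mu\ge1$, $D\ge2$ and $\Phi=\Phi_D$. If $\sigma\ge\sigma_D$, then $P_N(\sigma)\to0$. If $\sigma^2=(1-\epsilon)\sigma_D^2$ with $0<\epsilon<1$, then $P_N(\sigma)\to m$, where $m$ is the unique solution in $(0,1)$ of*

$$m^{D-1}\big[1+\kappa_D(1-m)\big]=\epsilon . \tag{4}$$

*This value is attained to any fixed accuracy with $O(N^{D+1})$ operations, and*

$$(\epsilon/D)^{1/(D-1)}\le m\le\epsilon^{1/(D-1)}. \tag{5}$$

*If $\mu>1$ and $\epsilon$ is fixed, then*

$$\lim_{D\to\infty}\frac{1-m}{(\sigma^2/A)^\mu}=\frac{\Gamma(1-1/\mu)^\mu}{e\,(1-\epsilon)^\mu}\,\ln\frac1\epsilon . \tag{6}$$

By (5), $m\to1$ as $D\to\infty$ for every fixed $\epsilon$. This answers the first part of our question. The denominator $(\sigma^2/A)^\mu$ in (6) is Shannon's lower limit on the error of any encoding with the same power and redundancy [3].

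For the converse, we say that the recipient meets *no barrier up to $m$* if $\psi_\sigma\ge0$ on $[0,m]$. This is necessary for message passing to reach $m$ from an arbitrarily weak initial hint (Section 3.2).

**Proposition 3.** *Let $\mu>0$, let $\Phi$ be any polynomial as in (1), and let $\sigma^2=(1-\epsilon)\sigma_E^2$ with $0<\epsilon<1$. Suppose that $P_N(\sigma_E)\to0$, and that at noise $\sigma$ there is no barrier up to some $m\in[\frac12,1)$.*

*(a) If $\mu\ge1$, then*

$$1-m\ \ge\ \frac{2^{-\mu}}{110}\,\Big(\frac{\sigma^2}{A}\Big)^{\mu}\ln\frac1\epsilon .$$

*(b) If a sequence of such data, with $\mu$ fixed, has $\epsilon\to0$, then $\mu\ge1$, $\ \sigma^2/A\to0$, and $c_l/A\to a_l$ for every $l$ (with $a_1=0$).*

#### 1.1.1 Results for the matched family

The first coefficients are

$$a_2=\frac1{2\mu},\qquad a_3=\frac1{3\mu},\qquad a_4=\frac{2\mu-1}{8\mu^2}.$$

Thus $D=2$ is the purely quadratic encryption of [1], and the scaled noise used there is $\hat\gamma=\mu\sigma^2$. Equation (4) becomes

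$$m=\mu-\sqrt{(\mu-1)^2+2\hat\gamma},\qquad \hat\gamma<\mu-\tfrac12 .$$

The threshold $\mu-\frac12$ predicted in [1] for least squares is therefore the threshold for all decoders. The optimal overlap $p=\sqrt m$ leaves zero with exponent $1/2$, to be compared with the exponent $3/4$ predicted for least squares.

For general $D$ the exponent is $1/(2D-2)$. For example, at $\mu=2$ a ten percent advantage in noise variance gives $p\approx0.28$, $0.88$ and $0.99$ for $D=2$, $10$ and $100$.

The results have three limitations.

- The key has of order $N^{D+1}$ entries, so both encryption and decoding are polynomial only at fixed $D$.
- Security means zero overlap, as in [1]. It does not mean zero mutual information.
- Proposition 3 concerns encryptions without a barrier. It is not a lower bound for every polynomial-time algorithm.

#### 1.1.2 General remarks on the method

Matching a degree distribution to an iterative decoder is the idea behind Tornado and LT codes [4], and $\Phi_\infty$ plays the role of Luby's soliton distribution. Efficient decoding up to an information-theoretic threshold is also known for superposition and compressed codes [5], and for polar codes on wiretap channels [6]. Those constructions transmit discrete messages. Here the signal is continuous, the map is isotropic, and the only freedom is $\Phi$. As $\mu\to\infty$, $\mu\Phi_\infty$ tends to $-u-\ln(1-u)$, the borderline case of the high-temperature criterion for spherical spin glasses [7].

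The potential (2) is the spherical counterpart of the replica expression in [2]. We establish it by a discrete form of the adaptive interpolation of Barbier and Macris [8]. The decoder is an approximate message passing iteration, analysed by Gaussian conditioning [9]. Related algorithms for systems of Gaussian equations without a planted signal are due to Montanari and Subag [10], and gradient methods for the noiseless quadratic model were studied in [11]. The family (3), its solution (4) and the converse appear to be new.

## 2 Statistical mechanics of the optimal decoder

### 2.1 General setting

Keep the first $k$ components of $z$. Add a side observation $y_h=hNs+\sqrt N B_h$, where $B$ is an independent Brownian motion in $\mathbb R^N$. Let $\varphi_v$ be the centred Gaussian density of variance $v$, and $dx$ the uniform probability measure on the sphere. Define

$$Z_k(h)=\int e^{y_h\cdot x-hN/2}\prod_{j\le k}\frac{\varphi_{\sigma^2}(z_j-V_j(x))}{\varphi_A(z_j)}\,dx,\qquad F_k(h)=\frac1N\mathbb E\ln Z_k(h).$$

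The associated Gibbs average $\langle\cdot\rangle$ is the posterior average of $s$. Denote its mean by $\bar x$ and its covariance matrix by $\Sigma$, and put $m_k(h)=\mathbb E|\bar x|^2$. By Bayes' rule, $s$ and independent posterior samples $x^1,x^2,\dots$ are exchangeable.

The innovation process $\tilde B$, defined by $dy=N\bar x\,dh+\sqrt N d\tilde B$, is a Brownian motion [12]. Itô's formula gives

$$d\ln Z_k=\tfrac N2|\bar x|^2dh+\sqrt N\,\bar x\cdot d\tilde B,\qquad d\bar x=\sqrt N\,\Sigma\,d\tilde B. \tag{7}$$

Hence

$$F_k'=\tfrac12m_k,\qquad m_k'=N\,\mathbb E\operatorname{Tr}\Sigma^2,\qquad\int_0^\infty\mathbb E\operatorname{Tr}\Sigma^2\,dh\le\frac1N. \tag{8}$$

In particular $F_k$ is convex and $\frac12$-Lipschitz.

For $k=0$ we have $|y_h|/N\to\sqrt{h^2+h}$. The Laplace method gives, locally uniformly in $h$,

$$F_0(h)\to\tfrac12\big[h-\ln(1+h)\big]=\tfrac12\max_{0\le m<1}\big[hm+m+\ln(1-m)\big]. \tag{9}$$

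Adding one component multiplies $Z_k$ by $X/\varphi_A(z_{k+1})$, where

$$X=\big\langle\varphi_{\sigma^2}(z_{k+1}-V_{k+1}(x))\big\rangle .$$

By Jensen's inequality,

$$-\frac1{2\sigma^2}\big\langle(z_{k+1}-V_{k+1}(x))^2\big\rangle\le\ln X+\tfrac12\ln(2\pi\sigma^2)\le0 .$$

Therefore, uniformly in $N$, $k$ and $h$,

$$\mathbb E(\ln X)^2\le C. \tag{10}$$

The following concentration statement is proved in Appendix A.

**Lemma 1.** *Let $\rho_k(h)=\mathbb E\langle|x^1\cdot x^2-m_k(h)|\rangle$. For every $L$, $\ \max_{k\le M}\int_0^L\rho_k(h)\,dh\to0$.*

### 2.2 Adding one component

Let $H(m)=-\frac12\ln(1-\Phi(m)/A)$, which is increasing and convex on $[0,1]$. Define the remainder $r_k$ by

$$N\big[F_{k+1}(h)-F_k(h)\big]=H(m_k(h))+r_k(h). \tag{11}$$

**Lemma 2.** *The remainder $r_k(h)$ is uniformly bounded, and it tends to zero along any sequence of $(N,k,h)$ for which $\rho_k(h)\to0$. Consequently $\max_{k<M}\int_0^L|r_k|\,dh\to0$.*

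*Proof.* The left side of (11) equals $\mathbb E\ln X+\frac12\ln(2\pi eA)$, which is bounded by (10). Pass to a subsequence on which $m_k(h)\to m$.

The field $V_{k+1}$ and the noise $b_{k+1}$ are independent of $s$ and of the posterior. So $\mathbb EX^n$ is the expectation of a bounded continuous function of the overlaps among $s,x^1,\dots,x^n$. By exchangeability, all overlaps between distinct vectors tend to $m$ in probability.

When they all equal $m$, the values of $V_{k+1}$ at these points consist of a common Gaussian term and independent terms of variance $\Phi(1)-\Phi(m)$. The common term cancels in $z_{k+1}-V_{k+1}(x^a)$. Integrating the others gives

$$\mathbb EX^n\to\mathbb E\,\varphi_d(\zeta)^n,\qquad d=A-\Phi(m),\quad\zeta\sim\mathcal N(0,d).$$

Since $X$ is bounded, it converges in law to $\varphi_d(\zeta)$. By (10), $\mathbb E\ln X\to-\frac12\ln(2\pi ed)$, and so $r_k(h)\to0$. The last assertion follows from Lemma 1. ∎

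### 2.3 The variational formula

We show that for every $h\ge0$

$$F_M(h)\to F(h):=\tfrac12\max_m\big[hm+\psi_\sigma(m)\big]. \tag{12}$$

Both sides are Lipschitz, so it suffices to compare their averages over $h_M\in[h,h+\delta]$ for every fixed $\delta>0$.

*Upper bound.* Starting from $h_M$, define downwards

$$q_k=m_k(h_{k+1}),\qquad h_k=h_{k+1}+\tfrac2NH'(q_k).$$

By (11) and the convexity of $F_k$,

$$F_{k+1}(h_{k+1})\le F_k(h_k)+\tfrac1N\big[H(q_k)-q_kH'(q_k)+r_k(h_{k+1})\big].$$

Sum over $k$ and apply (9), with $m$ the maximizer at $h_0=h_M+\frac2N\sum_kH'(q_k)$. Since $H(q_k)+H'(q_k)(m-q_k)\le H(m)$, we obtain

$$F_M(h_M)\le F(h_M)+\frac1N\sum_k|r_k(h_{k+1})|+o(1).$$

Each map $h_M\mapsto h_{k+1}$ has derivative at least one, and its values lie in a fixed bounded interval. The averaged remainder therefore vanishes by Lemma 2.

*Lower bound.* Fix $m\in[0,1)$, and now take $h_k=h_{k+1}+\frac2NH'(m)$ and $q_k=m_k(h_{k+1})$. Convexity gives

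$$F_k(h_{k+1})\ge F_k(h_k)-\tfrac1NH'(m)\,m_k(h_k),\qquad H(q_k)-q_kH'(m)\ge H(m)-mH'(m).$$

Combining these with (11),

$$F_{k+1}(h_{k+1})\ge F_k(h_k)+\tfrac1N\big[H(m)-mH'(m)+r_k(h_{k+1})-H'(m)\,(m_k(h_k)-m_k(h_{k+1}))\big].$$

Because $m_k$ is monotone and lies in $[0,1]$, the last difference has integral $O(1/N)$ over $h_M$. Sum over $k$, average, and insert the same $m$ in (9). This yields the lower bound $\frac12[h_Mm+\psi_\sigma(m)]-o(1)$ on average, which proves (12).

### 2.4 Proof of Proposition 1(a)

At $k=M$ and $h=0$ we have $P_N=\mathbb E\|\langle xx^T\rangle\|_{\rm op}$. Further observations can only increase this quantity. Since $\langle xx^T\rangle=\bar x\bar x^T+\Sigma$, for every $h$

$$P_N\le m_M(h)+\mathbb E(\operatorname{Tr}\Sigma^2)^{1/2}.$$

Averaging over $h\in[0,\delta]$ and using (8) and (12) gives

$$\limsup_N P_N\le\frac2\delta\,[F(\delta)-F(0)].$$

As $\delta\to0$ the right side tends to $m_+$.

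Suppose next that $P_N\to0$. At $h=0$ and for every $k\le M$,

$$\mathbb E\langle(x^1\cdot x^2)^2\rangle=\mathbb E\operatorname{Tr}\langle xx^T\rangle^2\le\mathbb E\|\langle xx^T\rangle\|_{\rm op}\le P_N .$$

So $m_k(0)$ and $\rho_k(0)$ vanish uniformly in $k$, and by Lemma 2 so does the left side of (11). As $F_0(0)=0$, we get $F(0)=0$, that is, $\max\psi_\sigma=0$. ∎

## 3 Reconstruction in polynomial time

Assume the hypotheses of Proposition 1(b), and fix $0<m<m_0$. We have

$$\psi_\sigma'(q)=h(q)-\frac q{1-q},\qquad h(q)=\frac{\mu\Phi'(q)}{A-\Phi(q)} .$$

The ratio $(1-q)h(q)/q$ is continuous and larger than one on $[0,m]$, with value $2\mu c_2/A$ at zero. This remains true when $\mu$ is replaced by $\mu-\delta$, for a small $\delta>0$. We set aside a group $I_2$ of $\lfloor\delta N\rfloor$ components and call the remaining group $I_1$.

Below, $\approx$ means that the norm of the difference tends to zero in probability.

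### 3.1 An initial hint with independent noise

Let $S_k$ be the symmetric part of $J^{(k,2)}$. Gaussian regression on $z_k$ at fixed $s$ gives

$$S_k=\frac{\sqrt{c_2}}A\,z_k\,ss^T+\tilde S_k-\tau_k\,ss^T .$$

Here $\tau_k\sim\mathcal N(0,c_2/A)$ is an auxiliary independent variable, and $\tilde S_k$ has the law of $S_k$ and is independent of $(s,z)$. For a group $I$ with $|I|/N\to\nu$ it follows that

$$Y_I:=\Big(\frac{2}{N\sum_{k\in I}z_k^2}\Big)^{1/2}\sum_{k\in I}z_kS_k\approx\lambda_\nu\,ss^T+\Gamma_I,\qquad\lambda_\nu^2=\frac{2\nu c_2}A .$$

The matrix $\Gamma_I$ belongs to the Gaussian Orthogonal Ensemble with off-diagonal variance $1/N$, and it is independent of $s$.

We use the following known result [13]. For $\lambda>1$, the top eigenvalue of $\lambda ss^T+\Gamma$ tends to $\lambda+\lambda^{-1}$, the other eigenvalues stay asymptotically in $[-2,2]$, and the top eigenvector has squared overlap with $s$ tending to $1-\lambda^{-2}$.

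Thus the top eigenvector $v$ of $Y_{I_1}$ satisfies $|v\cdot s|\approx\alpha:=(1-\lambda_{\mu-\delta}^{-2})^{1/2}>0$. The spectral gap lets us compute it, with vanishing error, by $O(\ln^2N)$ steps of the power method.

The error in $v$ depends on the data in $I_1$, which we need to use again. One multiplication by $Y_{I_2}$ removes this dependence. Given $s$ and all data in $I_1$, the vector $\Gamma_{I_2}v$ is centred Gaussian with covariance $(1+vv^T)/N$. With $\varsigma=\operatorname{sign}(v\cdot s)$ and $\eta=(\lambda_\delta\alpha)^2$, we get

$$y:=\varsigma\sqrt\eta\;Y_{I_2}v\approx\eta s+\sqrt\eta\,\xi, \tag{13}$$

where $\xi\sim\mathcal N(0,1_N/N)$ is independent of $s$ and of the key and noise in $I_1$.

If $\Phi$ is not even, the sign $\varsigma$ can be read from

$$\frac1{|I_2|}\sum_{k\in I_2}z_k\,[V_k(v)-V_k(-v)]\approx\Phi(v\cdot s)-\Phi(-v\cdot s).$$

If $\Phi$ is even, reversing $y$ merely reverses every iterate $x^t$ below, and $\varsigma$ is not needed.

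### 3.2 The iteration

From now on use only $I_1$, and write $M$ and $\mu$ for its size and redundancy. Define

$$q_0=\frac\eta{1+\eta},\qquad d_t=A-\Phi(q_t),\qquad h_t=h(q_t),\qquad q_{t+1}=\frac{\eta+h_t}{1+\eta+h_t}.$$

Put $U=V/\sqrt N$, $\tilde z=z/\sqrt N$ and $x^0=(1-q_0)y$. With $\partial U$ the Jacobian matrix, iterate

$$\begin{aligned}g^t&=d_t^{-1}\big[\tilde z-U(x^t)+(1-q_t)\Phi'(q_{t-1})\,g^{t-1}\big],\\ x^{t+1}&=(1-q_{t+1})\Big[y+\partial U(x^t)^Tg^t+h_tx^t-(1-q_t)\frac{\mu\Phi''(q_{t-1})}{d_{t-1}}\,x^{t-1}\Big].\end{aligned} \tag{14}$$

Terms with index $-1$ are omitted. Appendix B proves the following.

**Lemma 3.** *Let $\Phi$ be as in (1), let $\eta>0$, and let $y$ satisfy (13). For every fixed $t$, $\ x^t\cdot s\approx|x^t|^2\approx q_t$.*

The function $h$ is strictly increasing. So $q_t$ increases strictly to the smallest solution of $\psi_\sigma'(q)=-\eta$, and this solution exceeds $m$ by the choice of $\delta$. We stop at a fixed $t$ with $q_t>m$ and return $\hat x=x^t/|x^t|$. Each step costs $O(N^{D+1})$ operations. This proves Proposition 1(b). ∎

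The same recursion explains the barrier condition. If $\psi_\sigma$ is negative somewhere in $[0,m]$, then $\psi'_\sigma<0$ at some point below $m$. For all sufficiently small $\eta$, the sequence $q_t$ never passes that point.

## 4 Analysis of the potential

By (2) and (3),

$$\psi_\sigma(u)=\mu\ln\frac{1-\Phi_\infty(u)}{1-\Phi(u)/A}. \tag{15}$$

So the potential would vanish identically for $\Phi/A=\Phi_\infty$.

### 4.1 The matched family: proof of Proposition 2

Let $\mu\ge1$ and

$$E(u)=\frac{G(u)}{1-u}=(1-u)^{\theta-1}e^{\theta u}=\sum_{j\geq0}e_ju^j .$$

Since $\theta\le1$, all $e_j$ are positive. From $\Phi_\infty'=\theta uE$ we get $la_l=\theta e_{l-2}>0$. As $G(1)=0$, we have $\sum_l a_l=1$, and then $\sigma_D^2=e_D$.

The identity $E'=\big(\theta+\frac{1-\theta}{1-u}\big)E$ implies $(j+1)e_{j+1}\ge e_j$. Therefore

$$\kappa_D=\frac{\theta\,e_{D-2}}{D\,e_D}\le\theta(D-1)\le D-1. \tag{16}$$

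The full series satisfies $\mu(1-u)\Phi_\infty'=u(1-\Phi_\infty)$. Hence the polynomial

$$\mu(1-u)\Phi_D'-u(1-\Phi_D)$$

contains only the powers $u^D$ and $u^{D+1}$. Its leading coefficient is $a_D$, and its value at $u=1$ is $-\sigma_D^2$. It must therefore equal $-\sigma_D^2\,u\,\chi(u)$, where

$$\chi(u)=u^{D-1}[1+\kappa_D(1-u)].$$

Using $1-A=\sigma_D^2-\sigma^2$, we arrive at

$$\psi_\sigma'(u)=\frac{\sigma_D^2\,u}{(1-u)(A-\Phi_D(u))}\Big[1-\frac{\sigma^2}{\sigma_D^2}-\chi(u)\Big].$$

By (16), $\chi$ increases strictly from $0$ to $1$ on $[0,1]$. There are two cases.

- If $\sigma\ge\sigma_D$, then $\psi_\sigma$ is strictly decreasing and $m_+=0$.
- If $\sigma<\sigma_D$, then $2\mu a_2=1>A$, and $\psi_\sigma'$ changes sign exactly once, at the solution of (4). So $m_0=m_+$, and the two parts of Proposition 1 match.

The bounds (5) follow from (4) and (16).

Finally, let $\mu>1$. The coefficients of $(1-u)^{\theta-1}$ are asymptotic to $j^{-\theta}/\Gamma(1-\theta)$. Convolving them with those of $e^{\theta u}$ gives

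$$\sigma_D^2=e_D\sim\frac{e^\theta D^{-\theta}}{\Gamma(1-\theta)} .$$

Then $\kappa_D\to0$ by (16), and (4) gives $D(1-m)\to\ln(1/\epsilon)$. Together with $A\to1$, this proves (6). ∎

### 4.2 Rigidity and the logarithm: proof of Proposition 3

Rescale $\Phi$ and both noise variances so that $A=1$ at the recipient's noise level. Put

$$\tau=\sigma_E^2-\sigma^2=\frac{\epsilon\,\sigma^2}{1-\epsilon},\qquad f=\Phi-\Phi_\infty .$$

Proposition 1(a) gives $\psi_{\sigma_E}\le0$, which by (15) means $\Phi\le(1+\tau)\Phi_\infty$ on $[0,1)$. The absence of a barrier means $\Phi\ge\Phi_\infty$ on $[0,m]$. Thus

$$0\le f\le\tau\quad\text{on }[0,m]. \tag{17}$$

*Part (b).* The polynomials $\Phi$ are bounded by one in the unit disc, and by (17) they converge to $\Phi_\infty$ on $[0,\frac12]$. By Vitali's theorem their coefficients converge to the $a_l$, which must then be non-negative.

It follows that $\Phi_\infty'=\theta u(1-u)^{\theta-1}e^{\theta u}$ is non-decreasing on $[0,1)$. This is false for $\theta>1$, so $\mu\ge1$. Fatou's lemma gives $\liminf\Phi(1)\ge\sum a_l=1$, and hence $\sigma^2=1-\Phi(1)\to0$.

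*Part (a).* The function $f$ is small on $[0,m]$, whereas $f(1)=-\sigma^2$. We bound how quickly it can change in between.

Put $x_*=1-m$ and $n(x)=1-\Phi(1-x)$. The function $n$ is increasing on $[0,1]$, with $n(0)=\sigma^2$. Also

$$x^\theta\le G(1-x)\le(ex)^\theta\le e\,x^\theta .$$

By (17), $n(x)\le G(1-x)$ for $x\ge x_*$. Let $x_1\in(0,x_*)$ be the largest solution of $n(x)=2G(1-x)$. Then

$$x_1\ge\frac{\sigma^{2\mu}}{2^\mu e},\qquad n(x)\le2e\max(x,x_1)^\theta\quad(0\le x\le1). \tag{18}$$

For $\epsilon>\frac12$ the claim already follows from $x_*>x_1$. Assume from now on that $\epsilon\le\frac12$.

For complex $|w|<1$ and $x=\min(|1-w|,1)$,

$$|1-w^l|\le2\min(1,lx)\le4\,[1-(1-x)^l].$$

Since $1-\Phi(w)=\sigma^2+\sum_l c_l(1-w^l)$ and $c_l\ge0$, this gives $|1-\Phi(w)|\le4n(x)$. We also have $|G(w)|\le e|1-w|^\theta$ and $|1+x_1-w|\ge\max(|1-w|,x_1)$. By (18), the analytic function

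$$\Psi(w)=\frac{f(w)}{25\,(1+x_1-w)^\theta}$$

satisfies $|\Psi|\le9e/25<1$ in the disc.

On $[0,m]$ we have $|\Psi|\le\epsilon$, by (17) and the bound $\sigma^2\le n(x_*)\le e\,x_*^\theta$. At $w_1=1-x_1$ we have $|f(w_1)|=G(w_1)\ge x_1^\theta$, so $|\Psi(w_1)|\ge1/50$.

We compare these bounds by the two-constants argument of potential theory [14]. Let $T=\ln\frac{1+m}{1-m}$, which exceeds $1$, and define

$$\mathcal U(w)=\int_{T-1}^T\ln\left|\frac{1-w\tanh(t/2)}{w-\tanh(t/2)}\right|dt .$$

This function is continuous, vanishes on the unit circle, and is harmonic off a segment contained in $[0,m]$. At a real point $w=\tanh(t'/2)$ the integrand equals $\ln\coth(|t'-t|/2)$. On the segment, therefore,

$$\mathcal U\le\int_{\mathbb R}\ln\coth(|t|/2)\,dt=\frac{\pi^2}2 .$$

The maximum principle for the subharmonic function $\ln|\Psi|+\frac2{\pi^2}\ln(1/\epsilon)\,\mathcal U$, on the disc with the segment removed, shows that this function is non-positive.

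Using $\ln\coth(t/2)\ge2e^{-t}$, we find

$$\mathcal U(w_1)\ge\frac2e\cdot\frac{x_1(2-x_*)}{x_*(2-x_1)}\ge\frac{x_1}{2x_*}.$$

Hence $x_1\ln(1/\epsilon)\le\pi^2\ln50\cdot x_*\le39\,x_*$. Together with (18) and $39e<110$, this proves (a). ∎

## Appendix A: Concentration of the overlap

We prove Lemma 1. The posterior variance of $x^1\cdot x^2$ is

$$2\bar x^T\Sigma\bar x+\operatorname{Tr}\Sigma^2\le3(\operatorname{Tr}\Sigma^2)^{1/2}.$$

By (8), its expectation has vanishing integral over $[0,L]$. It remains to control the posterior mean of the overlap, $Q_h=|\bar x_h|^2$.

First, $\operatorname{Var}\ln Z_k(h)\le CN$ for $h\le L+1$. To see this, fix $s$, which by rotational invariance does not change the law of $Z_k$. Apply the Efron–Stein inequality to the independent variables $(V_j,b_j)$, $j\le k$, and $B_h$. Each pair contributes $O(1)$, by (10). The variable $B_h$ contributes at most $Nh$, by the Gaussian Poincaré inequality.

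For $0<\delta\le1$, equation (7) gives

$$\frac{2}{N\delta}\ln\frac{Z_k(h+\delta)}{Z_k(h)}=Q_h+\frac1\delta\int_h^{h+\delta}(Q_u-Q_h)\,du+\frac{2}{\delta\sqrt N}\int_h^{h+\delta}\bar x\cdot d\tilde B .$$

Since $\bar x$ is a martingale in the unit ball, $\mathbb E|Q_u-Q_h|\le2\,[m_k(u)-m_k(h)]^{1/2}$. Therefore

$$\mathbb E|Q_h-m_k(h)|\le\frac{C}{\delta\sqrt N}+4\,[m_k(h+\delta)-m_k(h)]^{1/2}.$$

The bracket has integral at most $\delta$ over $[0,L]$. Taking $\delta=N^{-1/3}$ completes the proof, uniformly in $k$. ∎

## Appendix B: Evolution of the iterates

We prove Lemma 3. A net argument bounds the injective norm of each Gaussian array $(J^{(k,l)})_{k\le M}$ by $C\sqrt N$, with probability tending to one. On that event, $U$ and its first two derivatives are bounded on bounded sets, so each step of (14) is Lipschitz there. We may therefore assume that (13) is an equality.

Define

$$\phi(x)=(\sqrt{c_l}\,x^{\otimes l})_{l\le D}\oplus0,\qquad \phi_*=(\sqrt{c_l}\,s^{\otimes l})_{l\le D}\oplus\sigma .$$

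Then $U(x)=W\phi(x)$ and $\tilde z=W\phi_*$, where the matrix $W$ has independent $\mathcal N(0,1/N)$ entries and is independent of $s$ and $\xi$. Matrices carry the Frobenius inner product. Put $L_iv=g^i\otimes\partial\phi(x^i)v$, so that $\partial U(x^i)^Tg^i=L_i^*W$. Direct differentiation gives

$$\begin{aligned}(L_iv)\,\phi(x)&=\Phi'(x^i\cdot x)\,(v\cdot x)\,g^i,\\ L_j^*L_iv&=(g^i\cdot g^j)\big[\Phi'(x^i\cdot x^j)\,v+\Phi''(x^i\cdot x^j)\,(v\cdot x^j)\,x^i\big].\end{aligned} \tag{19}$$

**The conditioning step.** Given $s$ and $\xi$, we reveal in order

$$W\phi_*,\quad W\phi(x^0),\quad L_0^*W,\quad W\phi(x^1),\quad L_1^*W,\quad\dots$$

Each query is determined by the previous answers. At every stage we know the orthogonal projection $\bar W$ of $W$ on the subspace queried so far. On the complement, $W$ is conditionally still an isotropic Gaussian.

Let $\hat\phi_*,\hat\phi_0,\hat\phi_1,\dots$ be the Gram–Schmidt orthonormalization of $\phi_*,\phi(x^0),\phi(x^1),\dots$. Let $\hat L_j=\sum_{i\le j}\ell_{ji}L_i$, where the lower triangular matrix $\ell$ satisfies

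$$\ell K\ell^T=1,\qquad K_{ij}=(g^i\cdot g^j)\,\Phi'(x^i\cdot x^j).$$

The induction below shows, before each use, that the relevant Gram matrix has a positive definite limit.

The query $W\phi(x^t)$ adds at most $M$ dimensions. They include the matrices $a\otimes\hat\phi_t$ with $a\perp g^0,\dots,g^{t-1}$, which are orthogonal to all earlier queries.

The query $L_t^*W$ adds at most $N$ dimensions. They include the matrices $\hat L_tv$ with $v\perp s,x^0,\dots,x^t$. By (19), these are orthogonal to all earlier queries, and $\hat L_t$ is an isometry on such $v$.

In both cases only a bounded number of dimensions remains, and the projection of $W$ on them has norm $O(N^{-1/2})$ in probability. Completing the new Gaussian vectors by auxiliary variables in the excluded directions, we obtain at each stage

$$\bar W\approx\Omega+\sum_j\hat L_j\beta_j,\qquad\Omega=\sum_j\alpha_j\otimes\hat\phi_j . \tag{20}$$

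The sums run over the queries made so far. Each $\alpha_j\sim\mathcal N(0,1_M/N)$ and each $\beta_j\sim\mathcal N(0,1_N/N)$ is independent of everything revealed before it. In particular, $\Omega^T\Omega$ is asymptotically $\mu$ times the projection on the span of the $\hat\phi_j$.

**The induction.** Set $h_{-1}=0$, $L_{-1}=0$ and $\Delta_j=(h_j-h_{j-1})^{1/2}>0$. We prove

$$x^t\approx(1-q_t)\Big[(\eta+h_{t-1})s+\sqrt\eta\,\xi+\sum_{j<t}\Delta_j\beta_j\Big], \tag{21}$$

$$g^t\approx d_t^{-1}\,\Omega\,\big(\phi_*-\phi(x^t)\big). \tag{22}$$

Equation (21) holds for $t=0$. Suppose that (21) holds up to $t$ and (22) up to $t-1$. Then

$$x^t\cdot s\approx q_t,\qquad x^i\cdot x^t\approx q_i\ \ (i\le t),\qquad\beta_j\cdot x^t\approx(1-q_t)\Delta_j\ \ (j<t). \tag{23}$$

The Gram matrix of $\phi(x^0),\dots,\phi(x^t),\phi_*$ thus tends to the covariance of a Brownian motion at the distinct positive times $\Phi(q_0)<\dots<\Phi(q_t)<A$. This is positive definite.

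Equation (22) at two times $i\le j$ gives $g^i\cdot g^j\approx\mu/d_i$. So $K_{ij}\approx h_{\min(i,j)}$, which is also positive definite, and

$$\hat L_j\approx\frac{L_j-L_{j-1}}{\Delta_j}$$

in operator norm, for every $j$ up to which (22) is known.

Now reveal $W\phi(x^t)$ and apply (20) to $\phi(x^t)$. By (19) and (23), the sum over $j<t$ telescopes:

$$U(x^t)\approx\Omega\phi(x^t)+(1-q_t)\Phi'(q_{t-1})\,g^{t-1}.$$

Since $\tilde z=\Omega\phi_*$, the first line of (14) gives (22) at time $t$. Consequently

$$L_t^*\Omega=\partial\phi(x^t)^T\Omega^Tg^t\approx\frac\mu{d_t}\,\partial\phi(x^t)^T\big(\phi_*-\phi(x^t)\big)\approx h_t(s-x^t).$$

Next reveal $L_t^*W$. For $i\le t$, equation (19) gives

$$L_t^*L_i\beta_j\approx h_i\beta_j+\frac{\mu\Phi''(q_i)}{d_i}(\beta_j\cdot x^t)\,x^i .$$

Use (23) for $j<t$, and $\beta_t\cdot x^t\approx0$. The sum in (20) telescopes again:

$$\partial U(x^t)^Tg^t\approx h_t(s-x^t)+\sum_{j\le t}\Delta_j\beta_j+(1-q_t)\frac{\mu\Phi''(q_{t-1})}{d_{t-1}}\,x^{t-1}.$$

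Substituting in the second line of (14) gives (21) at time $t+1$. This closes the induction, and (23) proves the lemma. ∎
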